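# A Short Proof of the Efficiency Loss Bounds for Linear Supply Function Bidding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li, Chen and Dahleh compared the competitive and Nash equilibria of a demand response market with linear supply function bids and continuously differentiable, convex, strictly increasing costs that vanish at zero. Their main theorem compares the participants, the prices and the total costs. Its upper bound on cost requires every competitive load to be less than half of the deficit. We give a short, self-contained proof of the whole theorem under the same assumptions. It rests on one inequality read off from the definition of Nash equilibrium, and uses no modified cost function or auxiliary optimization problem. The argument also shows that, under the same restriction on loads, the upper bound on cost holds for arbitrary nonnegative cost functions at any pure Nash equilibrium that exists.**

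***Index Terms*— Demand response, Supply function bidding, Nash equilibrium, Price of anarchy.**

## I. Introduction

A utility company that is short of power can pay its customers to consume less. In the market of Li, Chen and Dahleh [1], each customer offers a load reduction proportional to the price, and one price is set so that the offers cover the deficit. Customers who take the price as given divide the deficit at least total cost. Customers who anticipate their effect on the price generally do not. The main result of [1], its Theorem 5, bounds the gap between the two outcomes.

Bounds of this kind are usually obtained by showing that the Nash allocation solves a convex program with modified objective functions. This method is used in [2] for proportional allocation and in [3] for another family of supply functions. Later work adds capacity limits [4] and transmission networks [5], [6], [7]. The only proof of Theorem 5 of [1] that we know is the original one, which follows this method. It defines modified costs by an integral, shows that their sum has a minimizer on a noncompact set, and matches the optimality conditions with those of the game. It then derives a water-filling description of both equilibria and estimates the modified costs from both sides.

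We show that none of these steps is needed. A customer facing fixed rival bids can choose its own load, and comparing any load with the equilibrium load gives one inequality (Lemma 1). Specifically,

- evaluating this inequality at the competitive loads and summing gives the cost bound, when those loads are below half of the deficit;
- evaluating it near the Nash loads gives the first-order condition, from which the statements on prices and participants follow.

Several ingredients come from earlier work. Optimizing along the residual demand curve is standard for supply function games [8]. Summing the inequalities given by unilateral deviations is the idea behind smoothness arguments [9], [10]. The closest precedents we know concern buyers in the proportional allocation mechanism: [11] uses a variational inequality and treats nonconcave utilities, and [12] uses deviations that depend on the rivals' equilibrium bids. The first-order conditions, and the comparison with an equal split that bounds the price, are already in [1]. Our contribution is inequality (5), which lets constant weights do the work of the modified costs.

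Section II gives the model, and Sections III and IV derive one inequality for each kind of equilibrium. Section V completes the proof of the main theorem. The next two sections are supplements that this proof does not use: Section VI reproves the existence and uniqueness results of [1], and Section VII gives cases where the cost bound is sharp. No result from the references is assumed.

## II. System Model

The model is that of [1]. Customers $N=\{1,\dots,n\}$ must together shed a load $d>0$. An *allocation* is a vector $q\ge0$ with $\sum_i q_i=d$. Shedding $x\ge 0$ costs customer $i$ the amount $C_i(x)$. Except in Corollary 1, each $C_i$ is continuously differentiable, convex and strictly increasing, with $C_i(0)=0$. Hence $C_i'$ is nondecreasing, and $C_i'(x)>0$ for $x>0$. Strict convexity is not assumed.

A bid $b_i\ge0$ commits customer $i$ to shed $q_i=b_ip$ at price $p$, for a payoff of $pq_i-C_i(q_i)$. The market clears at
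$$p(b)=\frac{d}{\sum_j b_j}. \tag{1}$$
If all bids are zero, they are rejected and all payoffs are zero.

## III. Competitive Equilibrium

**Definition 1** *Bids $\bar b$ and a price $\bar p$ form a competitive equilibrium if each $\bar b_i$ maximizes the payoff of customer $i$ with the price held at $\bar p$, and the loads $\bar q_i=\bar b_i\bar p$ sum to $d$.*

Since $d>0$ we have $\bar p>0$, so a customer can obtain any load $x\ge0$ by changing its bid. Optimality of $\bar b_i$ therefore means
$$C_i(x)-C_i(\bar q_i)\ \ge\ \bar p\,(x-\bar q_i)\qquad\text{for all } x\ge0. \tag{2}$$
Divide by $x-\bar q_i$ and let $x\to\bar q_i$ from the right, and also from the left when $\bar q_i>0$. This gives
$$C_i'(\bar q_i)\ge\bar p,\quad\text{with equality if }\bar q_i>0. \tag{3}$$

## IV. Strategic Demand Response

**Definition 2** *A bid profile $b^*$ is a Nash equilibrium if, with the price set by (1), no customer can raise its payoff by changing only its own bid.*

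A Nash equilibrium satisfies the analogue of (2) with the price multiplied by
$$h(x):=1-\frac{x}{d-x},\qquad 0\le x<d. \tag{4}$$
This function is continuous and strictly decreasing, with $h(0)=1$ and $h(d/2)=0$.

**Lemma 1** *Let $b^*$ be a Nash equilibrium. Then $b^*\neq0$, and the price $p^*=p(b^*)$ and loads $q_i^*=b_i^*p^*$ satisfy $q_i^*<d$ and*
$$C_i(x)-C_i(q_i^*)\ \ge\ p^*h(x)\,(x-q_i^*)\qquad\text{for all } i\in N,\ x\in[0,d). \tag{5}$$

*Proof:* Fix $i$ and let $B=\sum_{j\ne i}b_j^*$. If $B=0$, a bid $b_i>0$ earns $d^2/b_i-C_i(d)$. This is unbounded as $b_i\to0$, so no bid is optimal. Hence $B>0$.

As $b_i$ ranges over $[0,\infty)$, the load $x=db_i/(b_i+B)$ ranges over $[0,d)$. The other customers supply $d-x$, so the price is $(d-x)/B$ and the payoff of customer $i$ is
$$\frac{x(d-x)}{B}-C_i(x). \tag{6}$$
This is largest at $q:=q_i^*$. Since $1/B=p^*/(d-q)$,
$$\begin{aligned}
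C_i(x)-C_i(q)&\ge\frac{x(d-x)-q(d-q)}{B}\\
&=p^*(x-q)\Big(1-\frac{x}{d-q}\Big)\ \ge\ p^*(x-q)\Big(1-\frac{x}{d-x}\Big).
\end{aligned}$$
The last step holds because $x-q$ and $\frac1{d-x}-\frac1{d-q}$ have the same sign. ■

Letting $x\to q_i^*$ in (5), as we did in (2), gives
$$C_i'(q_i^*)\ge p^*h(q_i^*),\quad\text{with equality if }q_i^*>0. \tag{7}$$
In particular, $h(q_i^*)>0$ whenever $q_i^*>0$. So all Nash loads are below $d/2$, and a Nash equilibrium can exist only if $n\ge3$.

## V. Efficiency Loss of the Nash Equilibrium

The following is Theorem 5 of [1], with $\bar p\le p^*$ sharpened to a strict inequality.

**Theorem 1** *Under the assumptions of Section II, let $(\bar p,\bar q)$ and $(p^*,q^*)$ be the prices and allocations of any competitive equilibrium and any Nash equilibrium.*

1) *The sets $\bar N=\{i:\bar q_i>0\}$ and $N^*=\{i:q_i^*>0\}$ satisfy $\bar N\subseteq N^*$.*

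2) *With $M=\max_iC_i'(d/n)$ and $m=\min_iC_i'(d/n)$,*
$$\bar p<p^*\le\frac{n-1}{n-2}\,\frac Mm\,\bar p.$$

3) *The total costs $\bar C=\sum_iC_i(\bar q_i)$ and $C^*=\sum_iC_i(q_i^*)$ satisfy $\bar C\le C^*$. If $\bar q_{\max}:=\max_i\bar q_i<d/2$, then also*
$$C^*\le\Big(1+\frac{\bar q_{\max}}{d-2\bar q_{\max}}\Big)\bar C.$$

*Proof:* We take the statements in reverse order.

3) Summing (2) with $x=q_i^*$ gives $C^*-\bar C\ge0$. Now let $\bar q_{\max}<d/2$, so that $0<h(\bar q_{\max})\le h(\bar q_i)\le1$. Put $x=\bar q_i$ in (5), divide by $h(\bar q_i)$, and sum over $i$. The right side becomes $p^*\sum_i(\bar q_i-q_i^*)=0$, which gives the middle inequality in
$$C^*\ \le\ \sum_i\frac{C_i(q_i^*)}{h(\bar q_i)}\ \le\ \sum_i\frac{C_i(\bar q_i)}{h(\bar q_i)}\ \le\ \frac{\bar C}{h(\bar q_{\max})}. \tag{8}$$
The outer two hold because costs are nonnegative. Finally, $1/h(x)=1+x/(d-2x)$.

2) Since $\sum_{i\in N^*}q_i^*=d\ge\sum_{i\in N^*}\bar q_i$, some $i\in N^*$ has $q_i^*\ge\bar q_i$. By (3) and (7),
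$$\bar p\le C_i'(\bar q_i)\le C_i'(q_i^*)=p^*h(q_i^*)<p^*.$$
Next choose $j$ and $k$ with $q_j^*\le d/n\le\bar q_k$. Then
$$\frac{n-2}{n-1}\,p^*=p^*h(d/n)\le p^*h(q_j^*)\le C_j'(q_j^*)\le M,\qquad \bar p=C_k'(\bar q_k)\ge m>0.$$
Together these give the upper bound on $p^*$.

1) If $q_i^*=0<\bar q_i$, then (7) and (3) give $p^*\le C_i'(0)\le C_i'(\bar q_i)=\bar p$, contradicting 2). ■

**Remark 1** *The proof in [1] ends with a chain similar to (8), in which the middle terms are modified costs with derivatives $C_i'/h$. Most of the work there goes into showing that $q^*$ minimizes their sum. In (5), the factor $h$ is evaluated at the comparison load rather than the equilibrium load. The constant multiples $C_i/h(\bar q_i)$ therefore suffice, and nothing has to be minimized.*

The upper bound on cost used neither derivatives nor convexity. It therefore also covers, for example, customers with a fixed cost of participating.

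**Corollary 1** *Let $C_i:[0,d]\to[0,\infty)$ be arbitrary functions, and suppose that a Nash equilibrium exists, with allocation $q^*$. Then every allocation $x$ with $\max_ix_i<d/2$ satisfies*
$$\sum_iC_i(q_i^*)\le\sum_i\Big(1+\frac{x_i}{d-2x_i}\Big)C_i(x_i).$$

*Proof:* The proof of Lemma 1 applies to any real-valued costs. Hence the first two inequalities of (8) hold with $x$ in place of $\bar q$. ■

## VI. Existence and Uniqueness of the Equilibria

For completeness, we show that the equilibria compared in Theorem 1 exist. These facts are contained in Theorems 1 and 3 of [1]. For the Nash equilibrium we use the classical reduction of an aggregative game to one monotone equation [13], [14].

**Theorem 2** *Under the assumptions of Section II, a competitive equilibrium exists, and every competitive allocation minimizes total cost. If $n\ge3$, there is exactly one Nash equilibrium.*

*Proof:* Let $\bar q$ minimize total cost over the compact set of allocations, and let $\bar p=\min_jC_j'(\bar q_j)$. If $\bar q_i>0$ and $C_i'(\bar q_i)>\bar p$, moving a little load from $i$ to a customer attaining the minimum would lower the cost. So (3) holds, and $\bar p>0$. Convexity then gives (2), so the bids $\bar q/\bar p$ form a competitive equilibrium at price $\bar p$. Conversely, summing (2) shows that no allocation is cheaper than a competitive one.

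Every Nash equilibrium gives a price $p>0$ and an allocation $q\in[0,d/2)^n$ satisfying (7). Conversely, given such a pair, let $b=q/p$, so that $p(b)=p$. Customer $i$ then faces $B=(d-q_i)/p>0$. Its payoff (6) is concave in $x$, with derivative $ph(q_i)-C_i'(q_i)$ at $q_i$. By (7), $q_i$ is a maximizer, so $b$ is a Nash equilibrium. It remains to show that there is exactly one such pair.

On $[0,d/2)$ the function $g_i=C_i'/h$ is continuous and increases strictly from $C_i'(0)$ to $\infty$. Let $s_i(p)=g_i^{-1}(p)$ for $p>C_i'(0)$, and $s_i(p)=0$ otherwise. Condition (7) says exactly that $q_i=s_i(p)$. The sum $\sum_is_i(p)$ is continuous, vanishes at $p=0$, increases strictly once it is positive, and tends to $nd/2>d$. It therefore equals $d$ at exactly one $p>0$. ■

**Remark 2** *The optimization characterization in Theorem 3 of [1] also follows. Integration by parts identifies its modified cost with the strictly convex function $D_i(x)=\int_0^xg_i(t)\,dt$. For an allocation $x\in[0,d/2)^n$, convexity and (7) give*
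$$D_i(x_i)-D_i(q_i^*)\ge g_i(q_i^*)(x_i-q_i^*)\ge p^*(x_i-q_i^*),$$
*where the first inequality is strict if $x_i\ne q_i^*$. Summing shows that $q^*$ is the unique minimizer of $\sum_iD_i$ among these allocations.*

## VII. A Special Case Where the Cost Bound Is Sharp

For each integer $k\ge3$, the factor in Theorem 1 cannot be lowered when $\bar q_{\max}=d/k$. To see this, take $d=1$, $n=k+1$ and $0<\epsilon<\frac1{k(k+1)}$. Put $a=1/k-\epsilon$ and $r=\epsilon^{-2}$, and note that $k\epsilon<a<1/2$. Define the costs by $C_i(0)=0$ and
$$C_i'(x)=h(a)\min\{1,(x/a)^r\}\quad(i\le k),\qquad C_n'(x)=h(k\epsilon).$$
They meet the assumptions of Section II.

Condition (3) holds for $\bar p=h(a)$ and $\bar q=(1/k,\dots,1/k,0)$. Condition (7) holds for $p^*=1$ and $q^*=(a,\dots,a,k\epsilon)$. By the proof of Theorem 2, these pairs are a competitive equilibrium and the Nash equilibrium. Their costs satisfy
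$$\bar C=kh(a)\Big(\epsilon+\frac a{r+1}\Big)\le k\epsilon\,(1+\epsilon)\,h(a),\qquad C^*\ge k\epsilon\,h(k\epsilon).$$
Together with (8), this shows that $C^*/\bar C\to1/h(1/k)=\frac{k-1}{k-2}$ as $\epsilon\to0$.

In particular, the best bound under the condition $\bar q_{\max}\le d/3$ is $2$. The comment after Theorem 5 in [1] quotes $3/2$ for this case and should read $2$. The theorem itself is unaffected.

## VIII. Conclusion

The competitive and Nash equilibria of the market in [1] satisfy inequalities (2) and (5), which differ only by the factor $h$. Under the assumptions of [1], all three comparisons between the equilibria follow from them in a few lines. The upper bound on cost needs only nonnegative costs and a comparison allocation with all loads below $d/2$. Our deviation depends on the rivals' bids, so the argument covers pure equilibria only, and we make no claim that these exist without convexity.
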